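# Identifiability of degradation severities under changing operating conditions: exact residual ambiguity with condition-dependent signatures and noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensor pattern of a degradation mechanism often changes with load, and so does the measurement noise. A seeded fault test is usually run at one load, and a machine in service seldom supplies a healthy reference segment. BahooToroody and Abaei determined which mechanism decompositions a partially labelled record cannot distinguish. They assumed constant signatures, a common noise with nonvanishing characteristic function, and a healthy segment in every session. This paper removes these three assumptions. Signatures vary in any declared $n$-dimensional space of functions of the operating condition. The noise is an arbitrary common term plus a Gaussian term whose unknown covariance may differ in every cell. One healthy reference campaign is enough. Under a spanning condition, Theorem 1 gives the exact ambiguity set and contains the earlier theorem as a special case. For $K$ mechanisms, $p>K$ sensors and almost every signature matrix, one intervention per labelled mechanism leaves only the ambiguity of the constant model, once spanning variation is seen at $m_*=\lceil (np-K)/(p-K)\rceil$ conditions in general position. This number is optimal. A session needs no healthy segment if it visits $\lceil p/(p-K)\rceil$ conditions that the signature basis distinguishes. For polynomial signatures and regular records the spanning condition is also necessary, and exactly $Km_*$ generic degradation states are required. For any analytic basis, $Km_*+1$ suffice. In a two-mechanism example, three loads leave the sign of a clogging trend undecided and a fourth settles it.

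## Nomenclature

| Symbol or term | Meaning |
|---|---|
| $x,p,w,u$ | Sensor vector, number of sensors, operating condition and session |
| $K,L,r$ | Number of mechanisms, labelled set and number $r=p-K$ of spare sensors |
| $W,W_u$ | Declared conditions and those visited in session $u$ |
| $\mathcal G,n,f$ | Function space of the signatures, its dimension and a basis |
| $A(w),a_k(w),z,h_k$ | Signature matrix, its columns, intensity vector and severity response |
| $\mathcal A,A^+$ | Admissible signature matrices and left pseudoinverse |
| $S,R_L^S$ | Passive intensities and ambiguity set of the constant model |
| $E(W_0),O_u$ | Signatures and offset changes that stay within the signal spaces |
| $\mathcal H,\mathcal P_t$ | Test space of LL2′ and polynomials of degree at most $t$ |
| $m_*,j_*$ | Thresholds $\lceil (np-K)/r\rceil$ and $\lceil p/r\rceil$ |

## 1. Introduction

Monitored machinery rarely stays at one operating point. In a marine cooling system, a fouled cooler and a clogged filter shift temperatures and pressures by amounts that depend on engine load. A fault seeded at one load therefore need not reveal the pattern of that fault at another. Before a repair is aimed at one mechanism, the engineer must know whether the record carries the test result across the operating range.

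BahooToroody and Abaei [1] solved the identifiability problem for constant signatures. Under their hypotheses LL0–LL2, the signature matrices that reproduce the record are exactly $AT^{-1}$ with $T$ in

$$
R_L^S=\{T\in GL_K:\ Te_k\in\mathbb R_{>0}\,e_k\ (k\in L),\quad Tz\ge0\ (z\in S)\}. \tag{1}
$$

Their result builds on selectivity in curve resolution [2,3] and is related to partial identifiability in nonnegative factorization [4]. They leave condition-dependent signatures and noise variance open. They also note that treating $R$ regimes separately multiplies the intervention effort by about $R$. Loadings that are linear in covariates occur in covariance regression [5], but there the latent distribution is fixed. Here it is unrestricted in every cell, so each condition could in principle have its own change of coordinates.

Three strands of work supply the tools. The first concerns polynomial matrices. Forney [6] developed minimal bases, and Van Dooren and Dopico [7] studied their generic form and perturbation. Blind channel identification recovers a polynomial matrix, up to a constant factor, from its rational column space [8]. Minimal indices also govern rational interpolation [9]. Persistency of excitation identifies linear systems from time series [10], with exact conditions due to Camlibel and Rapisarda [11]. The degree count in Theorem 1 is analogous to their bound on the lag.

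The second strand concerns generic ranks. Lovász [12] computed the span of a family of subspaces cut by a generic hyperplane, and Raz and Wigderson [13] gave a detailed proof and treated higher codimension. The passage from finitely many solutions to one, by an additional generic observation, is familiar from algebraic compressed sensing [14].

The third strand concerns deconvolution. Unique continuation of characteristic functions with one light tail goes back to Marcinkiewicz [15]. Schwarz and Van Bellegem [16] identified a scalar Gaussian variance from a support restriction. Gassiat et al. [17] allowed vanishing noise characteristic functions for light-tailed signals and blockwise independent noise.

This paper determines the ambiguity set when signatures and noise depend on the operating condition. It then finds how much passive operation reduces that set to Eq. (1). Table 1 separates the new statements from the results on which they draw.

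**Table 1.** Results of this paper and their closest predecessors.

| Result | Closest prior result | New element |
|---|---|---|
| Theorem 1: exact ambiguity set | Theorem 1 of [1] | Varying signatures, cellwise noise covariance, sessions without anchors, no condition on the noise characteristic function |
| Theorem 2, Corollary 1: required conditions | Generic sections of subspaces [12,13] | Exact design criterion for any signature basis, and replacement of anchors by changes of condition |
| Corollary 2: dimension | Corollary 2 of [1] | Count that includes condition-dependent mixing |
| Theorems 3 and 4: required states | Excitation conditions [10,11] | Necessary and sufficient condition under labels and nonnegativity, and thresholds for polynomial and analytic bases |
| Lemma A.1: noise | Scalar results [15,16] | Unknown covariance matrices and two different unknown cones, with no moment assumption |

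## 2. Monitoring record and hypotheses

Let $W$ be the declared set of operating conditions. It may be finite or have several continuous axes. Let $\mathcal G$ be an $n$-dimensional space of real functions on $W$ that contains the constants, with basis $f=(f_1,\dots,f_n)^\top$. The sensor vector is

$$
x=A(w)z+B\,g(w)+c_u+\varepsilon+\xi,\qquad A(w)=\sum_{j=1}^n f_j(w)A_j\in\mathbb R^{p\times K}. \tag{2}
$$

The function $g:W\to\mathbb R^d$ is known, and $c_u$ is a session offset. Observations are grouped into cells, each with one session and one condition. Within a cell, $z\ge0$, $\varepsilon$ and $\xi$ are independent. The law of $\varepsilon$ is arbitrary and common to all cells. The term $\xi$ is centred Gaussian, with an unknown and possibly singular covariance that may differ between cells. The model of [1] has $n=1$ and $\xi=0$. The extension proposed there has $f=(1,g)$.

A cell is a *healthy anchor* ($z=0$), an *intervention* or a *passive* cell. A session is *anchored* if it contains a healthy anchor. For each cell, the record gives the law of $x$, the session, the condition and the type. For an intervention it also gives the target and the measured severity. A *state* is a triple $(u,w,z)$ with $z$ in the support of the intensity law of a cell at $(u,w)$. The intensities of the passive states form the set $S$.

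**LL0′ (healthy reference).** The record contains a healthy anchor. The differences $g(w)-g(w')$ between anchors of a common session span $\mathbb R^d$.

One reference session can meet this requirement for the whole record.

**LL1′ (signatures and interventions).** The matrix $A$ belongs to the set $\mathcal A$ of $p\times K$ matrices with entries in $\mathcal G$ and rank $K$ at every $w\in W$. Each $k\in L$ has at least one intervention cell, at any condition. In such a cell $z=h_k(l)e_k$, where $l>0$ is the measured severity. The unknown response $h_k$ is strictly increasing, with $h_k(0)=0$.

An *explanation* is a model (2) satisfying LL1′. Explanations are *equivalent* if they give the same record. One explanation is fixed as the reference, and primes mark an alternative.

Call $(w,v)$ a *recorded direction* if $(u,w,v)$ is a state of an anchored session, or if $v=z-\tilde z$ for two states $(u,w,z)$ and $(u,w,\tilde z)$ of any one session.

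**LL2′ (spanning across conditions).** If a row $\rho$ with $K$ entries in the test space $\mathcal H$ satisfies $\rho(w)v=0$ for every recorded direction of the reference, then $\rho=0$.

For a general basis, $\mathcal H$ is the span of all products of $K+1$ members of $\mathcal G$. LL2′ is a rank condition on the pooled record. On a continuous range of conditions it can hold with just one state at each visited condition. For $n=1$ with every session anchored, it is LL2 of [1].

A smaller test space is used in the *polynomial case*, where $W$ is a compact interval of positive length, $\mathcal G=\mathcal P_D$ and $r=p-K\ge1$. A minimal basis of a subspace of $\mathbb R(w)^p$ is a polynomial basis $N_1,N_2,\dots$ with least degree sum. Its degrees $\nu_1\le\nu_2\le\cdots$ are the minimal indices. The following facts are due to Forney [6].

- **(F1)** A minimal basis is linearly independent at every value of $w$.
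- **(F2)** The polynomial vectors of degree at most $t$ in the subspace are exactly the sums $\sum_j\pi_jN_j$ with polynomials $\pi_j$ of degree at most $t-\nu_j$. Consequently, independent polynomial vectors in the subspace with degrees $\mu_1\le\mu_2\le\cdots$ satisfy $\mu_j\ge\nu_j$.
- **(F3)** A subspace and its annihilator have the same sum of minimal indices.

Let $\nu_1\le\dots\le\nu_r$ be the minimal indices of the left kernel of $A$. By (F3), their sum is at most $KD$. In the polynomial case, set

$$
\nu=KD-(\nu_1+\dots+\nu_{r-1})\ge\nu_r,\qquad \mathcal H=\mathcal P_{D+\nu}. \tag{3}
$$

## 3. Explanations consistent with the record

For $W_0\subseteq W$, define the linear space

$$
E(W_0)=\{a\in\mathcal G^p:\ a(w)\in\operatorname{col}A(w)\text{ for all }w\in W_0\}.
$$

It contains the constant combinations of the columns of $A$, so its dimension is at least $K$. Put $O_u=\{0\}$ for an anchored session, and otherwise

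$$
O_u=\bigcap_{w\in W_u}\operatorname{col}A(w).
$$

Every constant $T\in R_L^S$ gives an equivalent explanation with $A'=AT^{-1}$ and $z'=_dTz$. The record has *minimal ambiguity* if the signatures and intensities of every equivalent explanation have this form.

**Theorem 1 (exact ambiguity set).** Assume LL0′, LL1′ and LL2′. The signatures, intensity laws and responses of the equivalent explanations are exactly those obtained as follows. Choose $A'\in\mathcal A$ with all columns in $E(W)$, vectors $\Delta_u\in O_u$, and strictly increasing $h_k'$ with $h_k'(0)=0$. Put

$$
T(w)=A'(w)^+A(w),\qquad \tau_u(w)=A'(w)^+\Delta_u,
$$

and require

$$
\begin{aligned}
h_k(l)\,T(w)e_k+\tau_u(w)&=h_k'(l)\,e_k &&\text{in every intervention cell},\\
T(w)z+\tau_u(w)&\ge0 &&\text{at every passive state }(u,w,z).
\end{aligned} \tag{4}
$$

Then $A'(w)=A(w)T(w)^{-1}$, and $z'=_dT(w)z+\tau_u(w)$ in each cell. In particular, if $\dim E(W)=K$ and every $O_u=\{0\}$, the record has minimal ambiguity.

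**Proof.** First, take an equivalent explanation. Lemma A.2 supplies vectors $\Delta_u$, equal to zero in anchored sessions, such that in every cell

$$
A'(w)z'=_dA(w)z+\Delta_u. \tag{5}
$$

Hence $A(w)z+\Delta_u\in\operatorname{col}A'(w)$ at every state. It follows that $A(w)v\in\operatorname{col}A'(w)$ for every recorded direction.

Second, LL2′ extends this inclusion to

$$
\operatorname{col}A'(w)=\operatorname{col}A(w)\qquad\text{for all }w\in W. \tag{6}
$$

This is immediate if $p=K$. For $p>K$ and a general basis, each minor of order $K+1$ of $[A'(w),\,A(w)v]$ has the form $\rho(w)v$, with the entries of $\rho$ in $\mathcal H$. It vanishes on the recorded directions, and therefore for all $w$ and $v$. Both matrices have rank $K$, so Eq. (6) follows.

In the polynomial case, let $N_1',\dots,N_r'$ be a minimal basis of the left kernel of $A'$. Its degrees $\nu_1'\le\dots\le\nu_r'$ sum to at most $KD$. Let $t$ be the number of these degrees that are at most $\nu$. For $j\le t$, the row $N_j'A$ has degree at most $D+\nu$ and annihilates every recorded direction, so $N_j'A=0$. By (F2), $\nu_j'\ge\nu_j$ for $j\le t$. For $j>t$ one has $\nu_j'>\nu\ge\nu_j$. If $t<r$, these inequalities give

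$$
\sum_{j=1}^r\nu_j'>\nu_1+\dots+\nu_{r-1}+\nu=KD,
$$

which is impossible. Thus all $r$ rows annihilate $A$. By (F1), their common kernel at any $w$ has dimension $K$. It contains both column spaces, which proves Eq. (6).

Third, Eq. (6) places the columns of $A'$ in $E(W)$ and gives $A'(w)T(w)=A(w)$, with $T(w)$ invertible. Together with Eq. (5), it gives $\Delta_u\in O_u$. Applying $A'(w)^+$ to Eq. (5) yields the stated law of $z'$. The intervention and nonnegativity requirements on $z'$ are then Eq. (4).

Conversely, make any choice satisfying Eq. (4). Define $z'=T(w)z+\tau_u(w)$ and $c_u'=c_u-\Delta_u$, and keep $B$, $\varepsilon$ and $\xi$. Since $A'\in\mathcal A$ has its columns in $E(W)$, Eq. (6) holds. Hence $A'(w)z'+c_u'=A(w)z+c_u$. Anchors retain $z'=0$, and Eq. (4) supplies the labels and nonnegativity. The record is reproduced.

Finally, $\dim E(W)=K$ makes $T$ constant, and $O_u=\{0\}$ makes $\tau_u$ zero. Equation (4) then reduces to Eq. (1). ∎

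For $n=1$ one always has $\dim E(W)=K$. With every session anchored, Theorem 1 therefore gives the ambiguity set of [1], now without the condition on the noise characteristic function. LL2′ enters the proof only through Eq. (6).

## 4. Recovery of signatures and intensities across conditions

This section determines when the ambiguity is minimal. Appendix A contains the proofs. LL0′ and LL1′ are assumed throughout, and "almost every $A$" refers to Lebesgue measure on the coefficients of matrices in $\mathcal A$. For $p>K$, define

$$
m_*=\left\lceil\frac{np-K}{p-K}\right\rceil=n+\left\lceil\frac{K(n-1)}{p-K}\right\rceil,\qquad j_*=\left\lceil\frac{p}{p-K}\right\rceil .
$$

For $P\subseteq W$, write $\operatorname{rk}P=\dim\operatorname{span}\{f(w):w\in P\}$. A finite set of conditions is in *general position* if each subset $P$ has $\operatorname{rk}P=\min(|P|,n)$.

**Theorem 2 (signature and offset freedom).** Let $p>K$.

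(a) For a finite nonempty $W_0\subseteq W$ and almost every $A$,

$$
\dim E(W_0)=np-\min_{\Pi}\sum_{P\in\Pi}\bigl(p\operatorname{rk}P-K\bigr), \tag{7}
$$

where $\Pi$ ranges over the partitions of $W_0$. In general position this equals $\max\{K,\ np-|W_0|(p-K)\}$.

(b) Let $f(w_1),\dots,f(w_j)$ be distinct. For almost every $A$, $\bigcap_i\operatorname{col}A(w_i)=\{0\}$ if and only if $j\ge j_*$.

The converse statements below concern *regular* records, defined by four requirements:

- $W$ is compact, possibly finite, and $f$ is continuous.
- Every session is anchored.
- Each $k\in L$ is tested at only one condition $w^{(k)}$.
- Some $T_0\in R_L^S$ and $c>0$ satisfy $(T_0z)_i\ge c\|z\|$ for all $z\in S$ and all $i$.

The last requirement holds with $T_0=I$ for finitely many strictly positive passive states. It also holds when the unlabelled mechanisms carry at least a fixed positive fraction of the total intensity in each passive state. In that case let $T_0$ add the sum of the unlabelled intensities to every coordinate.

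**Corollary 1 (required operating conditions).** Let $p>K$, and let the recorded directions span $\mathbb R^K$ at each condition of a finite nonempty set $W_0$. Suppose that there are finitely many unanchored sessions, each visiting $j_*$ conditions with distinct values of $f$. For almost every $A$, the ambiguity is minimal if

$$
\sum_{P\in\Pi}\bigl(p\operatorname{rk}P-K\bigr)\ge np-K\qquad\text{for every partition }\Pi\text{ of }W_0. \tag{8}
$$

For a regular record whose intervention and passive cells all lie in $W_0$, Eq. (8) is also necessary. In general position, Eq. (8) is equivalent to $|W_0|\ge m_*$.

**Corollary 2 (dimension).** For a regular record satisfying LL2′, the set of equivalent signature matrices has dimension

$$
K\dim E(W)-|L|(K-1).
$$

**Table 2.** Generic ambiguity dimension for three mechanisms, four sensors and signatures affine in load. The record is regular, $W$ consists of $R$ loads, and the recorded directions span at each load.

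| Loads $R$ | $\dim E(W)$ | No label | One label | Two labels | Three labels |
|---|---|---|---|---|---|
| 2 | 6 | 18 | 16 | 14 | 12 |
| 3 | 5 | 15 | 13 | 11 | 9 |
| 4 | 4 | 12 | 10 | 8 | 6 |
| 5 or more | 3 | 9 | 7 | 5 | 3 |

The last row agrees with the constant model of [1]. For polynomial signatures there is an exact criterion that needs neither genericity nor spanning at any single condition.

**Theorem 3 (necessity of spanning).** In the polynomial case, a regular record has minimal ambiguity if and only if $\nu_1+\dots+\nu_r=KD$ and LL2′ holds.

**Theorem 4 (required degradation states).** Let $p>K$ and let every session be anchored. Apart from anchors, let the record consist of $m$ cells with one intensity vector each. These are one intervention for each $k\in L$ and $m-|L|$ passive cells with strictly positive intensities.

(a) In the polynomial case, fix any conditions for the $m$ cells, with none used more than $K$ times. For almost every $A$ and almost all passive intensities, the ambiguity is minimal if and only if $m\ge Km_*$.

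(b) Let $W$ be a compact box with any number of axes and nonempty interior, and let $f$ be real analytic near $W$. For almost all conditions, signature matrices and passive intensities, the ambiguity is minimal if $m\ge Km_*+1$. It is not minimal if $m<K(np-K)/(p-K)$.

The lower bound in (b) is the parameter count. Part (a) shows that the true threshold can exceed it. For $K=3$, $p=5$ and $D=1$, the count suggests 11 states, whereas 12 are needed.

## 5. Example with two mechanisms and varying load

**Example 1.** Let cooler fouling be mechanism 1, labelled by an intervention at $w=0$. Let filter clogging be the unlabelled mechanism 2. Take $W=[-1,2]$, $D=1$ and

$$
a_1(w)=(1,w,0)^\top,\qquad a_2(w)=(0,1,w)^\top .
$$

The left kernel has minimal basis $(w^2,-w,1)$. Thus $\nu_1=KD=2$, $\mathcal H=\mathcal P_3$, $m_*=4$ and $j_*=3$.

Suppose that anchored sessions contain passive cells with intensities $(4,3)$ and $(4,2)$ at each of the loads $-1$, $0$ and $1$. Consider

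$$
a_1'=a_1,\qquad a_2'(w)=(w/2,\,1,\,w/2)^\top .
$$

Set $z'=z$ at $w=0$, and $z'=(z_1-wz_2,\,2z_2)$ at $w=\pm1$. Substitution gives $A'z'=Az$, and all six alternative passive intensities are positive. Now compare the cell $(4,3)$ at load 0 with the cell $(4,2)$ at load 1. Clogging falls from 3 to 2 in the reference and rises from 3 to 4 in the alternative. A clogging intervention at load 0 would not separate the two explanations, since they coincide there.

Adding the two passive cells at load 2 makes LL2′ hold, because a cubic with four zeros vanishes. By Theorem 3 the ambiguity is then minimal. Every equivalent explanation has $z_2'=\gamma z_2$ with one $\gamma>0$, so the trend is recovered across all loads.

For a further session without an anchor, $\Delta\in O_u$ means $w^2\Delta_1-w\Delta_2+\Delta_3=0$ on $W_u$. A session confined to loads 0 and 1 admits $\Delta=(1,1,0)^\top$. Any third load forces $\Delta=0$.

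## 6. Implications for diagnosis and acquisition design

Under minimal ambiguity, the equivalent intensities are described by the same set $R_L^S$ as in [1]. The decision-sufficiency check of that paper therefore applies unchanged, including to comparisons between different loads. The intervention effort is $|L|$ tests in total, against $R|L|$ for a separate treatment of $R$ regimes.

Spare sensors make this saving possible. If $p=K$, then $\dim E(W)=nK$, and Lemma A.3 shows that no regular record with $n\ge2$ has minimal ambiguity. One spare sensor already gives a finite threshold. For $n\ge2$ and $p\ge nK$, the thresholds fall to $m_*=n+1$ and $j_*=2$.

The placement of conditions matters as well as their number. Suppose that signatures are affine in load and speed, so that $n=3$. If all conditions but $j$ lie on one line, Eq. (8) requires $j(p-K)\ge p$, however many lie on the line.

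Dependence on the condition can also add information. With constant signatures, an unanchored session has $O_u=\operatorname{col}A$, and its offset is confounded with degradation. With generic varying signatures, a sweep through $j_*$ conditions separates the two.

## 7. Limitations and conclusions

All results concern population records, with $K$ and $\mathcal G$ known and absences verified exactly. No finite-sample or stability bound is proved. The exceptional signatures matter in practice: a constant $A$ within a declared space with $n\ge2$ has $\dim E(W)=nK$. Theorem 1 covers that case, but the generic thresholds do not.

The necessity statements are restricted to regular records. Repeated interventions or passive states on the boundary of the orthant may supply further constraints. For a general analytic basis, Theorem 4(b) leaves at most $K$ values of $m$ undecided.

The cellwise noise cannot be made arbitrary. With $p=K=1$ and $A=1$, take intensity 1 with uniform noise on $[-1,1]$. The same law arises from equally likely intensities $1/2$ and $3/2$ with uniform noise on $[-1/2,1/2]$.

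Within these limits, the exact ambiguity set is available without constant signatures, a single noise law or an anchor in each session. Enough passive variation carries each intervention label across the whole operating range.

## Appendix A. Noise identification and remaining proofs

**Lemma A.1 (deconvolution on cones).** Let $Y$ and $Y'$ be supported in translates of $A\mathbb R_{\ge0}^K$ and $A'\mathbb R_{\ge0}^K$, where $A$ and $A'$ are constant matrices of full column rank. Let $G\sim N(0,\Sigma)$ and $G'\sim N(0,\Sigma')$ be independent of them. If the characteristic functions of $X=Y+G$ and $X'=Y'+G'$ agree near zero, then $\Sigma=\Sigma'$ and $Y=_dY'$.

**Proof.** The set $\Theta=\{\theta:A^\top\theta>0\}$ is open and nonempty. Fix $\theta\in\Theta$. On the support of $Y$, the function $\theta^\top y$ is bounded below and has bounded sublevel sets.

First, put $V=\theta^\top X$ and $V'=\theta^\top X'$. Then $\mathbb Ee^{-sV}<\infty$ for all $s\ge0$. The characteristic functions of $V$ and $V'$ agree on some interval $[-\delta,\delta]$. The function

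$$
\psi_j(y)=\left(\frac{\sin(\delta y/(2j))}{\delta y/(2j)}\right)^{2j}
$$

is the characteristic function of a sum of $2j$ uniform variables, and that sum lies in $[-\delta,\delta]$. By Fubini's theorem, $\mathbb E\psi_j(V+R)=\mathbb E\psi_j(V'+R)$ for all $R$.

Take $R$ large and $j=\lfloor\delta R/8\rfloor$. Then $0\le\psi_j\le1$, with $\psi_j\ge1/2$ on $[-1,1]$ and $\psi_j\le4^{-j}$ on $[R/2,\infty)$. Hence

$$
\Pr(|V'+R|\le1)\le2\Pr(V<-R/2)+2\cdot4^{-j}.
$$

The right side decays exponentially in $R$, so $\mathbb Ee^{-s_0V'}<\infty$ for some $s_0>0$. Both characteristic functions therefore extend continuously to $0\le\operatorname{Im}t\le s_0$ and are holomorphic inside this strip. Their difference vanishes on a boundary interval, so it is zero by Schwarz reflection. Thus $V=_dV'$. The Laplace transforms of $X$ and $X'$ are consequently finite and equal on the open set $\Theta$, which gives $X=_dX'$.

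Second, suppose that $v^\top(\Sigma'-\Sigma)v=\sigma^2>0$ for some $v$. Reweight the common law by $e^{-s\theta^\top x}$, with $s>0$, and normalize. The normalizing constant is finite and factorizes over independent summands. The operation therefore reweights each summand in the same way, and it only translates a Gaussian. Write $Y_s$ and $Y_s'$ for the reweighted signals. Projecting on $v$ and cancelling the characteristic function of $v^\top G$ gives

$$
v^\top Y_s=_dv^\top Y_s'+b_s+\sigma\zeta,
$$

where $b_s$ is constant and $\zeta$ is an independent standard normal variable. Hence $\Pr(|v^\top Y_s|\le R)\le\Pr(|\sigma\zeta|\le R)<1$ for all $s$ and $R$.

Choose $a$ with $\Pr(\theta^\top Y\le a)>0$. Then

$$
\Pr(\theta^\top Y_s>a+1)\le e^{-s}/\Pr(\theta^\top Y\le a).
$$

As $s\to\infty$, the mass of $Y_s$ in one fixed bounded set tends to one. This is a contradiction, so $\Sigma'\preceq\Sigma$. Exchanging the roles gives $\Sigma=\Sigma'$. Cancelling the Gaussian characteristic function gives $Y=_dY'$. ∎

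**Lemma A.2 (nuisance terms).** Under LL0′, equivalent explanations have $B=B'$ and satisfy Eq. (5), with $\Delta_u=0$ in anchored sessions.

**Proof.** In a cell, write $Y=A(w)z$, $Y'=A'(w)z'$ and $\beta=(B-B')g(w)+c_u-c_u'$. Let $\Sigma$ and $\Sigma'$ be the covariances of $\xi$ and $\xi'$. With $\phi$ denoting characteristic functions, equivalence reads

$$
\phi_Y(t)\,e^{it^\top\beta-t^\top\Sigma t/2}\,\phi_\varepsilon(t)=\phi_{Y'}(t)\,e^{-t^\top\Sigma't/2}\,\phi_{\varepsilon'}(t). \tag{9}
$$

Work on a ball about zero where $\phi_\varepsilon$ and $\phi_{\varepsilon'}$ do not vanish. At an anchor, $e^{it^\top\beta}$ is the phase of $\phi_{\varepsilon'}/\phi_\varepsilon$. All anchors therefore share one value $\beta_0$. Differences within sessions and LL0′ give $B=B'$. The vector $\Delta_u=c_u-c_u'-\beta_0$ then vanishes in anchored sessions.

Fix an anchor with covariances $\Sigma_0$ and $\Sigma_0'$. Dividing Eq. (9) by its version at that anchor gives, on the ball,

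$$
\phi_{Y+\Delta_u}(t)\,e^{-t^\top(\Sigma+\Sigma_0')t/2}=\phi_{Y'}(t)\,e^{-t^\top(\Sigma'+\Sigma_0)t/2}.
$$

Lemma A.1 now yields Eq. (5). ∎

**Lemma A.3 (nearby explanations).** Let the record be regular. Suppose that arbitrarily close to $A$ there are matrices $\tilde A\in\mathcal G^{p\times K}$, not of the form $AX$ with $X$ constant, such that $A(w)z\in\operatorname{col}\tilde A(w)$ at every state. Then the ambiguity is not minimal. This applies whenever $\dim E(W_0)>K$ for a set $W_0$ containing the conditions of all intervention and passive cells.

**Proof.** By compactness, $\tilde A\in\mathcal A$ when $\tilde A$ is close to $A$. The matrix $J(w)=T_0\tilde A(w)^+A(w)T_0^{-1}$ tends to $I$ uniformly as $\tilde A\to A$. Let $C$ have $k$th column $J(w^{(k)})e_k$ for $k\in L$, and $e_k$ otherwise. Then $C\to I$. Set

$$
A'=\tilde AT_0^{-1}C,\qquad z'=C^{-1}J(w)T_0z .
$$

At every state, $A'z'=\tilde A\tilde A^+Az=Az$. If $T_0e_k=\alpha_ke_k$, an intervention on $k$ has $z'=\alpha_kh_k(l)e_k$. Since $C^{-1}J(w)T_0\to T_0$ uniformly, the bound $(T_0z)_i\ge c\|z\|$ keeps the passive intensities nonnegative. This is an equivalent explanation, and $A'$ is not of the form $AX$.

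For the last assertion, take $b\in E(W_0)$ outside the span of the columns of $A$, and put $\tilde A=A+s\,be_1^\top$. For small $s\ne0$, it has the same column spaces as $A$ on $W_0$. ∎

**Proof of Theorem 2.** Lovász's formula [12,13] states the following. For nonzero subspaces $F_1,\dots,F_m$ of a Euclidean space and almost every vector $a$,

$$
\dim\sum_i(F_i\cap a^\perp)=\min_\Pi\sum_{P\in\Pi}\Bigl(\dim\sum_{i\in P}F_i-1\Bigr), \tag{10}
$$

where $\Pi$ ranges over the partitions of the index set.

(a) Identify $\mathcal G^p$ with $\mathbb R^p\otimes\mathbb R^n$ so that $\langle\theta\otimes f(w),a\rangle=\theta^\top a(w)$. Put $F_w=\mathbb R^p\otimes f(w)$ and $H_k=\{a_1,\dots,a_k\}^\perp$. Then $F_w\cap H_K=(\operatorname{col}A(w))^\perp\otimes f(w)$, and so

$$
E(W_0)=\Bigl(\sum_{w\in W_0}(F_w\cap H_K)\Bigr)^\perp .
$$

For $P\subseteq W_0$, let $d_k(P)=\dim\sum_{w\in P}(F_w\cap H_k)$. Thus $d_0(P)=p\operatorname{rk}P$. Each $F_w\cap H_k$ with $k<K$ is nonzero, so Eq. (10) applies successively to $a_1,\dots,a_K$. For almost every $A$ it gives

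$$
d_{k+1}(P)=\min_\Pi\sum_{Q\in\Pi}(d_k(Q)-1),
$$

where $\Pi$ now partitions $P$. By induction, $d_k(P)=\min_\Pi\sum_{Q\in\Pi}(d_0(Q)-k)$ for $1\le k\le K$. Indeed, substitution produces a partition together with a refinement of it. For a fixed refinement, the sum is least when the two coincide. Taking $k=K$ proves Eq. (7).

In general position, a partition with a block of rank $n$ has sum at least $np-K$. In any other partition, each block contributes $p|P|-K\ge|P|(p-K)$. The one-block and singleton partitions show that the minimum is $\min\{np-K,\ |W_0|(p-K)\}$.

(b) The intersection has dimension at least $p-jr$, which proves necessity. Suppose that $jr\ge p$, and write $p=p_1+\dots+p_r$ with $1\le p_i\le j$. Choose $\varphi\in\mathcal G$ with distinct values at $w_1,\dots,w_j$. Identify $\mathbb R^{p_i}$ with the polynomials in a variable $y$ of degree below $p_i$.

Let $A(w)$ be block diagonal. Its $i$th block multiplies polynomials of degree below $p_i-1$ by $y-\varphi(w)$. This matrix has $p-r=K$ columns and lies in $\mathcal A$. In a vector common to all $j$ column spaces, each block is a polynomial of degree below $j$ with $j$ zeros. The vector is therefore zero.

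A trivial intersection is equivalent to injectivity of $(\Delta,v_1,\dots,v_j)\mapsto(\Delta-A(w_i)v_i)_i$. Some maximal minor of this map is thus a nonzero polynomial in the coefficients of $A$. It is nonzero almost everywhere. ∎

**Proof of Corollary 1.** By Theorem 2, for almost every $A$ all $O_u$ are zero, and Eq. (8) is equivalent to $\dim E(W_0)=K$. The first step of Theorem 1 and spanning at each $w\in W_0$ place the columns of any equivalent $A'$ in $E(W_0)$. If this space has dimension $K$, then $A'=AT^{-1}$ with $T$ constant. Equation (6) holds, and the rest of the proof of Theorem 1 gives minimal ambiguity. Necessity follows from Lemma A.3. ∎

**Proof of Corollary 2.** By Theorem 1, the equivalent signatures lie in the linear space of matrices with columns in $E(W)$ and $a_k'(w^{(k)})\in\mathbb R\,a_k(w^{(k)})$ for $k\in L$. Evaluation maps $E(W)$ onto $\operatorname{col}A(w^{(k)})$. Each label therefore imposes $K-1$ independent equations on its own column. By regularity, a neighbourhood of $AT_0^{-1}$ in this linear space lies in $\mathcal A$ and satisfies Eq. (4), with $h_k'$ a positive multiple of $h_k$. ∎

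**Proof of Theorem 3.** Let the rows of $N$ be a minimal basis of the left kernel of $A$. Then $E(W)=\{a\in\mathcal P_D^p:Na=0\}$. The rational column space of $A$ has $K$ minimal indices, each at most $D$, with sum $\sum_j\nu_j$. By (F2),

$$
\dim E(W)=K+KD-\sum_j\nu_j. \tag{11}
$$

Sufficiency now follows from Theorem 1. If $\sum_j\nu_j<KD$, Lemma A.3 shows that the ambiguity is not minimal.

It remains to treat $\sum_j\nu_j=KD$ when LL2′ fails. Here $\nu=\nu_r$. Consider the maps

$$
\mathcal P_D^p\to\bigoplus_j\mathcal P_{D+\nu_j},\quad a\mapsto Na,\qquad\qquad
\mathcal P_\nu^{1\times p}\to\mathcal P_{D+\nu}^{1\times K},\quad\eta\mapsto\eta A. \tag{12}
$$

Their kernels have dimensions $K$ and $r(\nu+1)-KD$, by Eq. (11) and (F2). Their ranks are thus $r(D+1)+KD$ and $K(D+\nu+1)$, so both are onto.

Take a nonzero row $\rho$ violating LL2′, and choose $\eta$ of degree at most $\nu$ with $\eta A=\rho$. Form $N^s$ by adding $s\eta$ to the last row of $N$. For small $s$, the first map in Eq. (12) remains onto when $N^s$ replaces $N$. Its kernel then has a basis forming a matrix $\tilde A_s$ with $\tilde A_s\to A$.

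By (F1) and compactness, $N^s(w)$ has rank $r$ and $\tilde A_s(w)$ has rank $K$ throughout $W$. Hence $\operatorname{col}\tilde A_s(w)=\ker N^s(w)$. All sessions are anchored, so $\rho(w)z=0$ and $N^s(w)A(w)z=0$ at every state. For $s\ne0$, however, $N^sA\ne0$, and $\tilde A_s$ is not of the form $AX$. Lemma A.3 applies. ∎

**Proof of Theorem 4.** Write the cells as $(w_i,z_i)$, with the interventions first. The record is regular with $T_0=I$.

The $z_i$ may initially be treated as free vectors in $\mathbb R^K$. To justify this, take a null set of parameters $(A,z_1,\dots,z_m)$ that is invariant under $(A,z_i)\mapsto(AT^{-1},Tz_i)$ for $T\in GL_K$. Its slices over any two linearly independent tuples $(z_1,\dots,z_{|L|})$ differ by an invertible linear map. Almost all slices are null, so the slice over the intervention vectors is null. Each exceptional set to which this is applied below has the required invariance.

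(a) Distinct conditions are in general position. Fix a set $W_0$ of $m_*$ of them. By Theorem 2, almost every $A$ has $\dim E(W_0)=K$. Then $\dim E(W)=K$ and $\sum_j\nu_j=KD$. The first map in Eq. (12) is onto, and $E(W_0)$ is the preimage of the tuples that vanish on $W_0$. Therefore

$$
K=\dim E(W_0)=K+\sum_j\max\{0,\ D+\nu_j+1-m_*\}.
$$

It follows that $\nu_r\le m_*-D-1=\lceil KD/r\rceil$. Equality holds because $\nu_r$ is at least the average index. Thus $\dim\mathcal H=m_*$. If $m<Km_*$, LL2′ fails, and Theorem 3 excludes minimal ambiguity.

If $m\ge Km_*$, sort $Km_*$ of the cells by condition and assign them $e_1,\dots,e_K$ cyclically. Each $e_k$ then occurs at $m_*$ distinct conditions, so LL2′ holds for this assignment. The associated determinant is a nonzero polynomial in the $z_i$. LL2′ therefore holds almost everywhere, and Theorem 3 applies.

(b) Let $M=Km_*$ and $m\ge M+1$. The determinant of $n$ vectors $f(w)$ is a nonzero analytic function of the $n$ conditions. Almost every choice of $w_1,\dots,w_M$ is therefore in general position. Fix such a choice and split it into $K$ groups of size $m_*$.

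Let $\Omega$ be the set of $(A,z_1,\dots,z_M)$ with $A\in\mathcal G^{p\times K}$ of rank $K$ at these conditions. It is open and semialgebraic. Define the polynomial map

$$
\Phi(A,z_1,\dots,z_M)=\bigl(A(w_i)z_i\bigr)_{i\le M}.
$$

The kernel of its differential contains the $K^2$-dimensional tangent space $\{(AX,-Xz_1,\dots,-Xz_M)\}$ of the $GL_K$ orbit.

Equality holds at some point. By Theorem 2, choose $A$ such that $E$ has dimension $K$ for each group, and put $z_i=e_k$ on the $k$th group. The equations $\dot A(w_i)z_i+A(w_i)\dot z_i=0$ place the $k$th column of $\dot A$ in the space $E$ of that group. Hence $\dot A=AX$ and $\dot z_i=-Xz_i$. The maximal rank of the differential is thus $\kappa=\dim\Omega-K^2$. It is attained outside a proper algebraic subset $Z$.

Three standard facts about semialgebraic sets are now used [18]. They are preserved by polynomial images and preimages, they admit finite smooth stratifications, and they have finitely many connected components. On each stratum of $Z$ the differential has rank below $\kappa$, so $\dim\Phi(Z)<\kappa$. The image of every nonempty open subset of $\Omega$ contains a manifold of dimension $\kappa$. The semialgebraic set $\Phi^{-1}(\Phi(Z))$ therefore has empty interior and is null.

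Outside this set, the whole fibre through a parameter is a manifold of dimension $K^2$, by the constant rank theorem. Its orbits are open in it, so each is a union of connected components. There are thus finitely many orbits. Up to a constant right factor, only finitely many $A'\in\mathcal A$ satisfy $A(w_i)z_i\in\operatorname{col}A'(w_i)$ for all $i\le M$.

Almost every $A\in\mathcal A$ also has $\dim E(W)=K$. Each of these $A'$ that is not of the form $AX$ then has a different column space at some condition. Some minor of order $K+1$ of $[A'(w),A(w)z]$ is consequently a nonzero analytic function of $(w,z)$. Almost every $(w_{M+1},z_{M+1})$ avoids the zeros of these finitely many functions and excludes all such $A'$.

The full exceptional set is a projection of a Borel set, hence Lebesgue measurable, and it is null by Fubini's theorem. For almost all conditions, it is therefore an invariant null set of parameters. Outside it every equivalent signature is $AT^{-1}$ with $T$ constant. Equation (6) holds, and the proof of Theorem 1 gives minimal ambiguity.

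For the lower bound, define $\Phi$ using all $m$ cells. Almost every parameter is a point of maximal rank. Near such a point, the fibre is a manifold of dimension at least $npK+mK-mp$. This exceeds $K^2$ when $m<K(np-K)/(p-K)$. The fibre points with signature of the form $AX$ make up a single orbit, of dimension $K^2$. Other fibre points therefore lie arbitrarily close, and Lemma A.3 applies. ∎
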